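\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\F}{\mathfrak F}
\newcommand{\LL}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Pn}{\Pi^{\perp}}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Preconditioning by Affine-Invariant Projection:\\
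Sharp Exponents, Certificates, and Kronecker Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker product nearest to a positive-definite matrix in the
affine-invariant metric can fail to be its best Kronecker preconditioner. Li
recently characterized when the two agree. We determine how much is lost when
they differ. If the best Kronecker condition number is \(K^\star\), the
projection achieves at most \((K^\star)^3\), and no smaller exponent works in
all dimensions. Our central result gives the exact worst-case exponent for all
factor sizes \(25\le m\le n\). For \(m=n\) it equals \(3-2/m-2/(m-1)\). The
exponent is attained, at every value of \(K^\star\), by a matrix with only two
distinct eigenvalues. The proof identifies the exponent of any scale-closed
totally geodesic family with the norm of a linear map, and then solves the
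resulting trace-norm problem over pairs of pure states. For \(k\) factors the
sharp dimension-free exponent is \(k+1\), and we locate the exponent of each
format up to an error exponentially small in \(k\). The \(2\times2\) format is
the only one, with any number of nontrivial factors, whose projection is always
optimal. The bounds also yield a certificate at every iterate of a projection
solver.
\end{abstract}

\noindent\textbf{Keywords.} Kronecker preconditioner, affine-invariant
projection, condition number, partial trace, trace norm, sharp constant

\smallskip
\noindent\textbf{MSC codes.} 15A12, 15A60, 15A69, 15B48, 65F08

\section{Introduction}

A preconditioner can be chosen from a structured family by fitting or by
optimizing. Fitting selects the member closest to the given matrix. Optimizing
selects the member with the smallest relative condition number. For Kronecker
products under the affine-invariant metric, the first problem is smooth and
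strongly geodesically convex, while the second is nonsmooth. It is therefore
natural to ask how good a preconditioner the fit is.

For \(H,G\in\SPD^d\) and symmetric \(X\), write
\[
  R_G=\log(G^{-1/2}HG^{-1/2}),\qquad
  \osc(X)=\lambda_{\max}(X)-\lambda_{\min}(X).
\]
The affine-invariant distance from \(G\) to \(H\) is \(\norm{R_G}_F\), and
\(\log\kappa(G^{-1}H)=\osc(R_G)\). Given a family \(\F\), let \(P\) be its
nearest point to \(H\) and put
\[
  K^\star(H)=\inf_{G\in\F}\kappa(G^{-1}H).
\]
The \emph{projection exponent} of \(\F\) is the least \(C\) such that
\(\kappa(P^{-1}H)\le K^\star(H)^C\) for every \(H\).

For products of an \(m\times m\) and an \(n\times n\) factor, Li
\cite[Theorem~5.10 and Corollary~5.11]{li} proved that \(P\) is optimal exactly
when the two extreme eigenspaces of \(R_P\) carry states with equal marginals.
This always happens in format \(2\times2\), and a \(2\times3\) example has
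\(\log\kappa(P^{-1}H)\ge\frac87\log K^\star>0\). The distance estimate
\cite[Corollary~3.7]{li}, combined with \(\osc(X)\le\sqrt2\norm{X}_F\), bounds
the exponent by \(\sqrt{mn/2}\). These results leave open whether the exponent
stays bounded as the factors grow.

We show that it does, and we compute it. With \(\theta=1/m+1/n\), the exponent
for \(25\le m\le n\) is \(3-\delta_{m,n}\), where
\begin{equation}\label{eq:delta}
  \delta_{m,n}
  =\min\Bigg\{\theta\Big(2+\frac1{m-1}\Big),\
  \min_{\substack{r,s\in\mathbb Z_{\ge1}\\ r+s\le m}}
  \Big(\frac{r+s}{n}+\frac\theta r+\frac\theta s\Big)\Bigg\}.
\end{equation}
The integers \(r\) and \(s\) are the Schmidt ranks of two extremal vectors. The
worst matrices are thus not diagonal in any product basis.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
  \item We prove formula \eqref{eq:delta} and construct matrices that attain the
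  exponent at every prescribed \(K^\star\) (Theorem~\ref{thm:main}).
  \item For every scale-closed totally geodesic family, we express the exponent
  as the norm of the linear normal projection (Theorem~\ref{thm:linear}). The
  same principle covers other log-spectral objectives.
  \item For \(k\) factors we prove that the sharp dimension-free exponent is
  \(k+1\) (Theorem~\ref{thm:many}). We also classify the formats with exponent
  one (Corollary~\ref{cor:class}). This settles the question of minimal
  separation for three or more factors, left open in \cite[Section~7]{li}.
  \item We derive a two-sided bound on \(K^\star\) from any iterate, with no
  factor that grows with the dimension (Corollary~\ref{cor:cert}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:general}
treats general families, and Section~\ref{sec:kron} treats Kronecker products.
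Section~\ref{sec:cert} contains the certificate and worked examples, and
Section~\ref{sec:discussion} states the limits of the results. All proofs are in
Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\paragraph{Projection in the positive-definite cone.}
Projection onto totally geodesic submanifolds goes back to Mostow
\cite{mostow}; see \cite{tumpach} for an exposition and \cite{porta} for
operator algebras. Conde and Larotonda \cite[Remark~3.17]{conde} use the
exponential metric increasing property \cite{bhatia-emi} to show that a Birkhoff
orthogonal residual certifies a nearest point in a Finsler metric. The upper
bound in Theorem~\ref{thm:linear} combines their argument with Lebesgue's lemma
from linear approximation theory. That step is short. Most of our work lies in
evaluating the constant.

\paragraph{Near-optimal structured preconditioners.}
Diagonal and block Jacobi scaling are classically known to be optimal up to a
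factor depending on the number of blocks \cite{sluis,demmel}. Kronecker
preconditioners are often built from Frobenius approximation \cite{vanloan}, and
direct minimization of the condition number over a group is studied in
\cite{dogan}. The closest work is Li's paper \cite{li}, from which we take the
problem and the Kronecker projection framework.

\paragraph{Sums of univariate functions.}
For diagonal matrices, the logarithms of Kronecker products are the arrays
\(a_i+b_j\). The constant \(3\) is familiar from the theory of sup-norm
projections onto this space \cite{jameson,light}. Our constants concern the
complementary projection, measured by spectral spread on all symmetric matrices.
Their exact values depend on entangled vectors, which the commutative problem
does not see.

\begin{center}\small
\begin{tabular}{p{0.30\linewidth}p{0.27\linewidth}p{0.33\linewidth}}
\toprule
Question & Known from \cite{li} & Proved here\\
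\midrule
Two-factor upper bound & \(\sqrt{mn/2}\) & \(3-2/\max(m,n)\)\\
Worst case over all sizes & at least \(8/7\) & supremum \(3\)\\
Exact exponent & format \(2\times2\) & all \(m,n\ge25\)\\
\(k\) factors & optimality criterion & sharp exponent \(k+1\)\\
Always-optimal formats & classified for \(k=2\) & classified for every \(k\)\\
\bottomrule
\end{tabular}
\end{center}

\section{Projection Exponents in Affine-Invariant Geometry}\label{sec:general}

\subsection{Totally geodesic families}

All matrices are real. We use \(\ip XY=\tr(XY)\) on the symmetric matrices
\(\Sym^d\), the trace norm \(\norm{\cdot}_1\), and the decomposition
\(X=X_+-X_-\) into positive and negative parts.

Let \(\LL\subsetneq\Sym^d\) be a subspace such that \(I\in\LL\) and
\([X,[X,Y]]\in\LL\) for all \(X,Y\in\LL\). Put \(\F=\exp\LL\). Let \(\Pi\) be the
orthogonal projection onto \(\LL\), and let \(\Pn=\mathrm{Id}-\Pi\). We use two
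facts due to Mostow \cite{mostow}, as stated in
\cite[Theorems~1.1 and~3.3]{tumpach}.
\begin{enumerate}[label=(M\arabic*),itemsep=0.1em]
  \item If \(G,G'\in\F\), then \(GG'G\in\F\).
  \item Each \(H\in\SPD^d\) has a unique nearest point \(P\in\F\), and \(P\) is
  the only member of \(\F\) with \(\Pi R_P=0\).
\end{enumerate}

\subsection{The exact exponent}

Define
\begin{equation}\label{eq:CL}
  C_\LL=\max_{0\preceq E\preceq I}\osc(\Pn E).
\end{equation}
Since \(\Pn I=0\), this is the norm of \(\Pn\) with respect to the seminorm
\(\osc\). It is at least one, because \(\Pn\) fixes a nonzero traceless matrix.

\begin{theorem}[Linear formula for the projection exponent]\label{thm:linear}
The projection exponent of \(\F\) is \(C_\LL\), and
\begin{equation}\label{eq:dual}
  C_\LL=\max_{\norm u=\norm v=1}\tfrac12\norm{\Pn(uu^\top-vv^\top)}_1 .
\end{equation}
More precisely, the following hold.
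\begin{enumerate}[label=(\roman*),itemsep=0.1em]
  \item For all \(H\in\SPD^d\) and \(G\in\F\), we have
  \(\osc(\Pn R_G)\le C_\LL\log K^\star(H)\). In particular,
  \(\kappa(P^{-1}H)\le K^\star(H)^{C_\LL}\).
  \item The supremum of \(\log\kappa(P^{-1}H)/\log K^\star(H)\) over
  \(H\notin\F\) is \(C_\LL\).
  \item If a maximizer \(E\) in \eqref{eq:CL} commutes with \(\Pi E\), then for
  every \(K\ge1\) the matrix \(H=K^E=\exp((\log K)E)\) satisfies
  \(K^\star(H)=K\) and \(\kappa(P^{-1}H)=K^{C_\LL}\).
\end{enumerate}
\end{theorem}

The worst case is therefore already visible infinitesimally near \(\F\). Neither
noncommutativity nor a large condition number can make it worse.

\subsection{Other log-spectral objectives}

\begin{proposition}[Invariant seminorms]\label{prop:seminorm}
Let \(\phi\) be a permutation-invariant seminorm on \(\R^d\) whose kernel is
contained in \(\R\mathbf1\). Write \(\phi(X)=\phi(\lambda(X))\) for
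\(X\in\Sym^d\). Then
\[
  \sup_{H\notin\F}\frac{\phi(R_P)}{\inf_{G\in\F}\phi(R_G)}
  =\max_{\phi(E)\le1}\phi(\Pn E).
\]
If \(\phi(\mathbf1)=0\) and \(\F\) is a Kronecker family with \(k\) factors, this
number is at most \(k+1\).
\end{proposition}

\section{Kronecker Exponents and Separation}\label{sec:kron}

\subsection{Any number of factors}

Fix a format \(\bn=(n_1,\dots,n_k)\) with \(k\ge2\) and all \(n_j\ge2\), and put
\(d=\prod_jn_j\). The products \(A_1\otimes\dots\otimes A_k\) with
\(A_j\in\SPD^{n_j}\) form a family \(\exp\LL\) of the type above. Here \(\LL\) is
spanned by the single-mode terms
\(I\otimes\dots\otimes X_j\otimes\dots\otimes I\). If \(X^{(j)}\) is the partial
trace of \(X\) over all modes except the \(j\)th, then
\begin{equation}\label{eq:Pi}
  \Pi X=\sum_{j=1}^k\mathcal E_jX-(k-1)\frac{\tr X}{d}I,\qquad
  \mathcal E_jX=\frac{n_j}{d}\,I\otimes\dots\otimes X^{(j)}\otimes\dots\otimes I.
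\end{equation}
Denote the exponent by \(C_\bn\). Let \(\xi_1,\dots,\xi_k\) be independent, with
\(\xi_j\) equal to \(1\) and to \(-1\) with probability \(1/n_j\) each, and to
\(0\) otherwise. Set
\[
  \beta_\bn=\frac12\,\Ex\Big|\sum_jn_j\xi_j\Big|,\qquad
  \zeta_\bn=\frac1d\sum_jn_j .
\]

\begin{theorem}[Sharp dimension-free exponent]\label{thm:many}
Every format satisfies
\[
  \max\Big\{1+\beta_\bn-2\zeta_\bn,\ 2-\frac{2\min_jn_j}{d}\Big\}
  \le C_\bn\le1+\beta_\bn\le k+1 .
\]
For fixed \(k\), we have \(C_\bn\to k+1\) as \(\min_jn_j\to\infty\). If all
\(n_j\) equal a fixed \(n\), then \(C_\bn\sim\sqrt{nk/\pi}\) as \(k\to\infty\).
\end{theorem}

Since \(\zeta_\bn\le k2^{1-k}\), the gap between the bounds is exponentially
small in \(k\).

\begin{corollary}[Classification of always-optimal formats]\label{cor:class}
The projection is a best preconditioner for every \(H\) if and only if
\(\bn=(2,2)\). For \(k\ge3\), strict separation occurs already in the smallest
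format \((2,\dots,2)\).
\end{corollary}

The ``if'' direction is Li's theorem \cite[Corollary~5.11]{li}.

\subsection{The exact two-factor exponent}

Now consider products \(B\otimes A\) with \(A\in\SPD^m\), \(B\in\SPD^n\), and
\(2\le m\le n\). Write \(C_{m,n}\) for the exponent, and recall \(\delta_{m,n}\)
from \eqref{eq:delta}.

\begin{theorem}[Exact loss of the nearest Kronecker product]\label{thm:main}
For all \(2\le m\le n\),
\[
  3-\delta_{m,n}\le C_{m,n}\le3-\frac2n .
\]
If \(m\ge25\), then \(C_{m,n}=3-\delta_{m,n}\), and for every \(K>1\),
\[
  \max\big\{\kappa(P^{-1}H):H\in\SPD^{mn},\ K^\star(H)=K\big\}
  =K^{\,3-\delta_{m,n}} .
\]
The maximum is attained at a matrix with eigenvalues \(1\) and \(K\) only. In
particular,
\[
  C_{m,n}=3-\Big(\frac1m+\frac1n\Big)\frac{2m-1}{m-1}
  \quad\text{for }25\le m\le n\le3m-4,
\]
and \(C_{m,m}=3-\frac2m-\frac2{m-1}\) for \(m\ge25\).
\end{theorem}

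For the extremal matrices the identity is already a best Kronecker
preconditioner, and projecting nearly cubes the condition number. This is
consistent with Li's optimality result for two spectral levels, which concerns
the spectrum of \(R_P\) and not that of \(H\).

\subsection{Reduction to flat Schmidt spectra}

The upper bound rests on two lemmas. Call \((p,q)\) an \emph{\(m\)-pair} if \(p\)
and \(q\) are probability vectors with positive entries whose lengths sum to at
most \(m\). Let \(\X,\Y\) be independent random variables, where \(\X=p_i\) for an
index \(i\) drawn from \(p\), and \(\Y=q_j\) for an index \(j\) drawn from \(q\).
For parameters \(\alpha,\nu\), define
\begin{align*}
  \Psi_{\alpha,\nu}(p,q)
  &=\Ex\X-\nu\Var\X+\Ex\Y-\nu\Var\Y
    +\sum_{i,j}\min\{\alpha(p_i+q_j),\,p_i,\,q_j\},\\
  \psi_m(\alpha)
  &=\min\Big\{2+\frac1{m-1},\
    \min_{r+s\le m}\Big(\alpha(r+s)+\frac1r+\frac1s\Big)\Big\},
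\end{align*}
where \(r,s\) are positive integers. For \(\alpha=m/(m+n)\) we have
\(\theta\alpha=1/n\), so \(\delta_{m,n}=\theta\psi_m(\alpha)\).

\begin{lemma}[Reduction to two probability vectors]\label{lem:reduce}
Let \(25\le m\le n\), \(\alpha=m/(m+n)\), and \(\nu=\theta/(1-\theta)\). Then
\[
  3-C_{m,n}\ge\min\Big\{\frac12,\
  \theta\inf_{m\text{-pairs}}\Psi_{\alpha,\nu}(p,q)\Big\}.
\]
\end{lemma}

\begin{lemma}[Flat spectra are extremal]\label{lem:flat}
Let \(m\ge25\), \(0<\alpha\le1/2\), and \(0\le\nu\le2/23\). Every \(m\)-pair
satisfies \(\Psi_{\alpha,\nu}(p,q)\ge\psi_m(\alpha)\).
\end{lemma}

\section{Certificates and Worked Examples}\label{sec:cert}

\subsection{Inexact projections}

\begin{corollary}[Residual certificate]\label{cor:cert}
In the setting of Theorem~\ref{thm:linear}, let \(G\in\F\) and
\(\eta=\norm{\Pi R_G}_F\). Then
\[
  \exp\big(\osc(\Pn R_G)/C_\LL\big)\le K^\star(H)\le\kappa(G^{-1}H)
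  \le e^{\sqrt2\,\eta}\,K^\star(H)^{C_\LL}.
\]
\end{corollary}

The number \(\eta\) is the stopping residual of the Armijo solver in \cite{li}.
With two factors, one may replace \(C_\LL\) by \(3\) throughout. Stopping that
solver at \(\eta\le1\) then guarantees \(\kappa(G^{-1}H)\le e^{\sqrt2}(K^\star)^3\)
in every dimension.

\subsection{Exact examples}

For \(m=n\), put \(Q=I-e_1e_1^\top\) and
\[
  u=e_1\otimes e_1,\qquad
  v=\frac1{\sqrt{m-1}}\sum_{i=2}^me_i\otimes e_i,\qquad
  E=uu^\top+Q\otimes Q-vv^\top .
\]
Both partial traces of the projector \(E\) equal \(mM\), where
\(M=\frac1me_1e_1^\top+\frac{m-2}{m-1}Q\). The projection of \(H=K^E\) is a
multiple of \(K^M\otimes K^M\). Up to a common factor, the relative eigenvalues at
\(u\) and \(v\) are \(K^{1-2/m}\) and \(K^{-2(m-2)/(m-1)}\). Their ratio is
\(K^{3-2/m-2/(m-1)}\), as in Theorem~\ref{thm:main}. For \(m=25\) and \(K=100\),
projection raises the condition number from \(100\) to about \(4.7\times10^5\).

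In format \(2\times2\times2\), take
\(H=\exp(\diag(1,-1)\otimes\diag(3,-1,-1,-1))\). All one-mode partial traces of
\(\log H\) vanish, so \(P=I\) and \(\log\kappa(P^{-1}H)=6\). The product
\(G=\exp(\diag(1,-1))\otimes I_2\otimes I_2\) gives \(\log\kappa(G^{-1}H)=4\).

\section{Discussion}\label{sec:discussion}

Li's marginal criterion decides whether the projection is optimal for a given
matrix. The exponents above measure the largest possible failure. With two
factors the loss is always less than a cube, and with \(k\) factors the limiting
power is \(k+1\).

The closed form is proved only for \(m\ge25\). We have not optimized this
threshold, but some restriction is necessary: \(3-\delta_{2,n}=2-4/n\), whereas
Theorem~\ref{thm:many} gives \(C_{2,n}\ge2-2/n\). For \(m\le24\), apart from the
\(2\times2\) case, we have the exact variational formula \eqref{eq:dual} and
two-sided bounds, but no closed form. For \(k\ge3\) the exponent is determined up
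to \(2\zeta_\bn\). All of these are worst-case statements in exact arithmetic.
They do not address the cost of computing the projection, and they do not rank it
against other Kronecker approximations.

\appendix
\section{Proofs for Projection Exponents and Kronecker Families}
\label{app:proofs}

Throughout, \(u,v\) are unit vectors and \(\Delta=uu^\top-vv^\top\).

\begin{proof}[Proof of Theorem~\ref{thm:linear} and Corollary~\ref{cor:cert}]
We have \(\osc(\Pn E)=\max_{u,v}\ip{\Delta}{\Pn E}=\max_{u,v}\ip{\Pn\Delta}{E}\).
The matrix \(\Pn\Delta\) is traceless, so the maximum of \(\ip{\Pn\Delta}{E}\)
over \(0\preceq E\preceq I\) is
\(\tr(\Pn\Delta)_+=\frac12\norm{\Pn\Delta}_1\). This proves \eqref{eq:dual}.

For (i), take \(G'\in\F\) and put \(K=\kappa(G'^{-1}H)\). Rescale \(G'\) within
\(\F\) so that \(G'\preceq H\preceq KG'\). By (M1),
\(G^{-1/2}G'G^{-1/2}=e^X\) for some \(X\in\LL\). Hence
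\(e^X\preceq e^{R_G}\preceq Ke^X\). The logarithm is operator monotone
\cite[Chapter~V]{bhatia}, so
\[
  0\preceq R_G-X\preceq(\log K)I .
\]
Since \(\Pn R_G=\Pn(R_G-X)\), we obtain \(\osc(\Pn R_G)\le C_\LL\log K\). Now take
the infimum over \(G'\). For \(G=P\), fact (M2) gives \(\Pn R_P=R_P\).

For (ii), note first that \(K^\star(H)>1\) when \(H\notin\F\), by (i), since
\(R_P\) is then nonzero and traceless. Let \(E\) maximize \eqref{eq:CL}, and for
\(t>0\) put \(H_t=\exp(t\Pn E)\) and \(G_t=\exp(-t\Pi E)\in\F\). By (M2) the
projection of \(H_t\) is \(I\), and \(\log\kappa(H_t)=tC_\LL\). On the other hand,
\begin{equation}\label{eq:first}
  \log(G_t^{-1/2}H_tG_t^{-1/2})=tE+O(t^2).
\end{equation}
Thus \(\log K^\star(H_t)\le t+O(t^2)\), and we let \(t\downarrow0\).

For (iii), commutation shows that the residual of \(K^E\) at \(K^{\Pi E}\) is
\((\log K)\Pn E\). So \(K^{\Pi E}\) is the projection, and
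\(\kappa(P^{-1}H)=K^{C_\LL}\). Part (i) gives \(K^\star(H)\ge K\), and the choice
\(G=I\) gives \(K^\star(H)\le K\).

The corollary follows from (i) and
\(\osc(R_G)\le\osc(\Pn R_G)+\osc(\Pi R_G)\le\osc(\Pn R_G)+\sqrt2\,\eta\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seminorm}]
By \cite{davis}, \(\phi\) is an orthogonally invariant seminorm on \(\Sym^d\). Its
kernel lies in \(\R I\), which \(\Pn\) annihilates, so the stated maximum is
finite. We use the following majorization for symmetric \(X,Y\)
\cite{araki,ando}:
\[
  \lambda(Y-X)\prec\log\lambda(e^{-X/2}e^Ye^{-X/2}).
\]
Given \(G\in\F\), apply it with \(Y=R_P\) and \(e^X=P^{-1/2}GP^{-1/2}\), so that
\(X\in\LL\). The right side is \(\lambda(R_G)\), and Schur convexity gives
\(\phi(R_P-X)\le\phi(R_G)\). Since \(R_P=\Pn(R_P-X)\), the upper bound follows.
The lower bound follows from \eqref{eq:first}, applied to a maximizer for
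\(\phi\).

In the Kronecker case, \(\mathcal E_j\) is the average of conjugations by signed
permutation matrices acting on the other modes. Hence
\(\phi(\mathcal E_jE)\le\phi(E)\). If \(\phi(I)=0\), then \eqref{eq:Pi} gives
\(\phi(\Pn E)\le(k+1)\phi(E)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many} and Corollary~\ref{cor:class}]
Let \(x^{(j)}\) be the vector of eigenvalues of \(\Delta^{(j)}\). It lies in the
polytope \(\{x:\sum_ix_i=0,\ \norm x_1\le2\}\), whose vertices are the vectors
\(e_a-e_b\) with \(a\ne b\). The matrices \(\mathcal E_j\Delta\) commute and sum
to \(\Pi\Delta\). Therefore
\[
  \norm{\Pi\Delta}_1=\Ex\Big|\sum_jn_jx^{(j)}_{i_j}\Big|,
\]
where the indices \(i_j\) are independent and uniform. This expression is convex
in each \(x^{(j)}\), and it equals \(2\beta_\bn\) at every tuple of vertices.
Hence \(\frac12\norm{\Pn\Delta}_1\le1+\beta_\bn\). The triangle inequality gives
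\(\beta_\bn\le k\).

Next take \(u=e_1^{\otimes k}\) and \(v=e_2^{\otimes k}\). Then \(\Pi\Delta\) is
diagonal with trace norm \(2\beta_\bn\), and its entries at \(u\) and \(v\) are
\(\zeta_\bn\) and \(-\zeta_\bn\). Since \(\zeta_\bn\le1\),
\[
  \tfrac12\norm{\Delta-\Pi\Delta}_1=(\beta_\bn-\zeta_\bn)+(1-\zeta_\bn).
\]
For the other lower bound, order the modes so that \(n_1\) is smallest. Put
\(d'=d/n_1\), \(w=e_1^{\otimes(k-1)}\), \(u=e_1\otimes w\), and
\(v=e_2\otimes w\). Then
\[
  \Pn\Delta=(e_1e_1^\top-e_2e_2^\top)\otimes(ww^\top-I/d'),\qquad
  \tfrac12\norm{\Pn\Delta}_1=2-2/d'.
\]

Restricting to the event that exactly one \(\xi_j\) is nonzero gives
\(\beta_\bn\ge k\prod_j(1-2/n_j)\), which proves the first limit. For the second,
each \(n\xi_j\) has mean zero and variance \(2n\). The central limit theorem and
uniform integrability give \(\beta_\bn\sim\sqrt{nk/\pi}\).

Finally, \(2-2/d'>1\) unless \(d'=2\), that is, unless \(\bn=(2,2)\). In that
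format the projection is always optimal by \cite[Corollary~5.11]{li}.
\end{proof}

In the two-factor proofs we use the following notation. Let
\(x_1\ge\dots\ge x_m\) be the eigenvalues of the \(m\times m\) partial trace
\(\Tr_B\Delta\), and let \(y_1\ge\dots\ge y_n\) be those of the \(n\times n\)
partial trace \(\Tr_A\Delta\). Both lists lie in \([-1,1]\) and sum to zero. Put
\(\alpha=m/(m+n)\). In the product of the two eigenbases, \(Z=\Pi\Delta\) is
diagonal with entries
\[
  \frac{x_i}{n}+\frac{y_j}{m}=\theta\big(\alpha x_i+(1-\alpha)y_j\big).
\]
The identity \((a+b)_+=a_++b_+-\min\{a_+,b_-\}-\min\{a_-,b_+\}\) gives
\begin{equation}\label{eq:trZ}
  \tr Z_+=\tr Z_-=2-\varepsilon-\Gamma,
\end{equation}
where
\begin{align*}
  \varepsilon&=2-\sum_i(x_i)_+-\sum_j(y_j)_+,\\
  \Gamma&=\sum_{i,j}\Big[\min\Big\{\frac{(x_i)_+}{n},\frac{(y_j)_-}{m}\Big\}
  +\min\Big\{\frac{(x_i)_-}{n},\frac{(y_j)_+}{m}\Big\}\Big].
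\end{align*}
Because \(m\le n\), all \(a,b\ge0\) satisfy
\begin{equation}\label{eq:minsum}
  \min\Big\{\frac an,\frac bm\Big\}+\min\Big\{\frac bn,\frac am\Big\}
  =\theta\min\{\alpha(a+b),\,a,\,b\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Here \(\theta\le2/25\) and \(\nu\le2/23\). Fix \(u,v\). By \eqref{eq:dual}, it
suffices to bound \(3-\frac12\norm{\Delta-Z}_1\) from below.

\emph{Step 1: splitting the trace norm.}
We have \(0\preceq Z_\pm\preceq\theta I\). The matrix \(uu^\top-Z_+\) is negative
semidefinite on \(u^\perp\), and its quadratic form at \(u\) is at least
\(1-\theta\). It therefore has exactly one positive eigenvalue
\(\lambda_u\in[1-\theta,1]\), and its trace norm is \(2\lambda_u-1+\tr Z_+\).
Define \(\lambda_v\) from \(vv^\top-Z_-\) in the same way. Since
\(\Delta-Z=(uu^\top-Z_+)-(vv^\top-Z_-)\), the triangle inequality and
\eqref{eq:trZ} give
\begin{equation}\label{eq:split}
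  3-\tfrac12\norm{\Delta-Z}_1\ge(1-\lambda_u)+(1-\lambda_v)+\varepsilon+\Gamma .
\end{equation}
If \(\varepsilon\ge1\), the right side is at least \(1\) and we are done. Assume
from now on that \(\varepsilon<1\).

\emph{Step 2: a common spectrum for the two marginals.}
The two partial traces of \(uu^\top\) have the same nonzero eigenvalues, namely
the squared singular values of \(u\) viewed as a matrix. List them as
\(\sigma_1\ge\sigma_2\ge\cdots\), padded with zeros. They sum to one, and
\(\sigma_i=0\) for \(i>m\). Since \(\Delta\preceq uu^\top\), Weyl's monotonicity
theorem gives \((x_i)_+\le\sigma_i\) and \((y_i)_+\le\sigma_i\). Hence
\(\varepsilon\ge0\), and
\[
  \sum_{i\le m}\min\{(x_i)_+,(y_i)_+\}
  \ge\sum_{i\le m}\big((x_i)_++(y_i)_+-\sigma_i\big)=1-\varepsilon .
\]
Normalize the positive terms of the left sum to obtain a probability vector
\(p=(p_1,\dots,p_r)\). Replacing \(\Delta\) by \(-\Delta\) leaves \(\varepsilon\)
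unchanged and produces \(q=(q_1,\dots,q_s)\) in the same way. Thus
\begin{equation}\label{eq:dom}
  \min\{x_i,y_i\}\ge(1-\varepsilon)p_i,\qquad
  \min\{-x_{m+1-j},-y_{n+1-j}\}\ge(1-\varepsilon)q_j
\end{equation}
for \(i\le r\) and \(j\le s\). The list \(x\) has at least \(r\) positive and
\(s\) negative entries, so \((p,q)\) is an \(m\)-pair. By \eqref{eq:minsum} and
\eqref{eq:dom},
\begin{equation}\label{eq:Gamma}
  \Gamma\ge\theta(1-\varepsilon)\sum_{i,j}\min\{\alpha(p_i+q_j),\,p_i,\,q_j\}.
\end{equation}

\emph{Step 3: the positive eigenvalues.}
We use an estimate of Kato--Temple type \cite{kato}. Put \(\bar z=u^\top Z_+u\).
With respect to \(\R u\oplus u^\perp\),
\[
  uu^\top-Z_+=\begin{pmatrix}1-\bar z&w^\top\\ w&M\end{pmatrix},\qquad
  M\preceq0,\qquad \norm w=\norm{(Z_+-\bar zI)u}.
\]
The Schur complement gives
\[
  \lambda_u=1-\bar z+w^\top(\lambda_uI-M)^{-1}w
  \le1-\bar z+\frac{\norm w^2}{1-\theta}.
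\]
Let \(u_{ij}\) and \(v_{ij}\) be the coordinates of \(u\) and \(v\) in the product
eigenbasis. Draw \((i,j)\) with probability \(u_{ij}^2\), and put
\(\mathsf T=(\alpha x_i+(1-\alpha)y_j)_+\). The last inequality then reads
\[
  1-\lambda_u\ge\theta(\Ex\mathsf T-\nu\Var\mathsf T).
\]
The function \(h(t)=t-\nu(t-\Ex\X)^2\) is concave and increasing on \([-1,1]\).
With \(\rho_i=\sum_ju_{ij}^2\) and \(\rho'_j=\sum_iu_{ij}^2\), it follows that
\[
  \Ex\mathsf T-\nu\Var\mathsf T\ge\Ex h(\mathsf T)
  \ge\alpha\sum_i\rho_ih(x_i)+(1-\alpha)\sum_j\rho'_jh(y_j).
\]
For \(i\le r\) we have
\(\rho_i\ge\sum_j(u_{ij}^2-v_{ij}^2)=x_i\ge(1-\varepsilon)p_i\). Since
\(h'\le1+2\nu\) on \([0,1]\), these indices also satisfy
\[
  h(x_i)\ge h((1-\varepsilon)p_i)\ge h(p_i)-(1+2\nu)\varepsilon .
\]
After removing the masses \((1-\varepsilon)p_i\) from \(\rho\), a total mass
\(\varepsilon\) remains. On it we use \(h\ge h(-1)\ge-1-4\nu\). As
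\(\sum_ip_ih(p_i)=\Ex\X-\nu\Var\X\), we obtain
\[
  \sum_i\rho_ih(x_i)\ge(1-\varepsilon)(\Ex\X-\nu\Var\X)-(2+6\nu)\varepsilon .
\]
The same bound holds for \(\sum_j\rho'_jh(y_j)\), and hence for
\((1-\lambda_u)/\theta\). Applying the argument to \(-\Delta\) gives the
corresponding bound for \((1-\lambda_v)/\theta\), with \(\Y\) in place of \(\X\).

Substituting these bounds and \eqref{eq:Gamma} into \eqref{eq:split} yields
\[
  3-\tfrac12\norm{\Delta-Z}_1
  \ge(1-\varepsilon)\,\theta\,\Psi_{\alpha,\nu}(p,q)
  +\varepsilon\big[1-\theta(4+12\nu)\big].
\]
The bracket is at least \(1-\frac2{25}(4+\frac{24}{23})>\frac12\), which proves
the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix \(p,q,\nu\), and abbreviate \(\Psi=\Psi_{\alpha,\nu}(p,q)\). Then
\[
  \Psi=\Ex\,\omega(\X,\Y)-\nu\Var\X-\nu\Var\Y,\qquad
  \omega(x,y)=x+y+\min\Big\{\frac\alpha x+\frac\alpha y,\ \frac1x,\ \frac1y\Big\}.
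\]
Put
\[
  c=\frac1{m-1}\le\frac1{24},\qquad \alpha_0=\frac{1+c}4,\qquad
  g(\ell)=\alpha\ell+\frac1\ell .
\]
Let \(a=\max_ip_i\) and \(b=\max_jq_j\). By symmetry we may assume \(a\ge b\).

For \(\frac16\le\alpha\le\frac12\), the minimum of \(g\) over the positive
integers is \(g(2)\). Hence
\begin{equation}\label{eq:psi}
  \psi_m(\alpha)=1+4\alpha\ \text{ on }[\tfrac16,\alpha_0],\qquad
  \psi_m(\alpha)=2+c\ \text{ on }[\alpha_0,\tfrac12].
\end{equation}
As a function of \(\alpha\), the quantity \(\Psi\) is concave and nondecreasing.
So it suffices to treat \(\alpha\le\alpha_0\) when \(a\le3/4\). When \(a>3/4\), it
suffices to treat \(\alpha\le1/6\) and \(\alpha=\alpha_0\).

We need two preliminary facts. First, \(\X\le\tau:=(\Ex\X)^{1/2}\), because
\(\Ex\X=\sum_ip_i^2\). Thus \(\Var\X\le\tau^3-\tau^4\le27/256\), and the same
holds for \(\Y\). This gives
\begin{equation}\label{eq:var}
  \nu\Var\X<0.0093,\qquad \nu\Var\Y<0.0093 .
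\end{equation}

Second, fix \(T\ge1\) and call an entry \(p_i\) \emph{capped} if
\(p_i+\alpha/p_i>T\). Let \(\mu\) be the sum of the capped entries and \(\ell\)
the number of uncapped entries. Put \(\ell_p=\max\{\ell,2\}\) and \(t=1/\ell_p\),
and let \(S\) be the sum of \((p_i-t)^2\) over the uncapped entries. Expanding the
squares gives
\begin{equation}\label{eq:cap}
  \Ex\min\Big\{T,\X+\frac\alpha\X\Big\}=g(\ell_p)+W_p,\qquad
  W_p=(\ell_p-\ell)(t^2-\alpha)+S+(T-2t)\mu .
\end{equation}
Define \(\ell_q\) and \(W_q\) in the same way. We claim that
\(g(\ell_p)+g(\ell_q)\ge\psi_m(\alpha)\). This is immediate if
\(\ell_p+\ell_q\le m\). The only other possibility is
\(\{\ell_p,\ell_q\}=\{2,m-1\}\), and in that case
\[
  g(2)+g(m-1)-g(3)-g(m-3)=\alpha+\frac16-\frac2{(m-1)(m-3)}>0 .
\]
Now suppose that \(x+1/x\ge2T\) for every entry \(x\) of \(p\) or \(q\). Then
\(\omega(x,y)\ge\min\{T,x+\alpha/x\}+\min\{T,y+\alpha/y\}\) on the support of
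\((\X,\Y)\), and so
\begin{equation}\label{eq:surplus}
  \Psi\ge\psi_m(\alpha)+(W_p-\nu\Var\X)+(W_q-\nu\Var\Y).
\end{equation}

\emph{Case 1: \(a\le3/4\) and \(\alpha\le\alpha_0\).}
Here \eqref{eq:surplus} holds with \(T=25/24\). We show that
\(W_p\ge\nu\Var\X\). The argument for \(q\) is identical.

If \(\ell\ge2\), then
\[
  \nu\Var\X\le\nu\Ex(\X-t)^2\le S+\nu(1-t)^2\mu\le W_p,
\]
because \(\nu/4\le1/24\) covers \(t=1/2\) and \(\nu\le3/8\) covers \(t\le1/3\).
If \(\ell\le1\), then \(t=1/2\) and \(t^2-\alpha\ge-1/96\). For \(\ell=0\) this
gives \(W_p\ge-\frac2{96}+\frac1{24}=\frac1{48}\). For \(\ell=1\), write the
uncapped entry as \(\frac12+w\). Then
\[
  W_p\ge-\frac1{96}+w^2+\frac1{24}\Big(\frac12-w\Big)\ge\frac{23}{2304}.
\]
Both lower bounds exceed \(0.0093\), so \eqref{eq:var} applies.

\emph{Case 2: \(a>3/4\) and \(\alpha\le1/6\).}
Use \eqref{eq:surplus} with \(T=1\). All three terms of \(W_p\) and of \(W_q\) are
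nonnegative. Moreover \(W_p\ge1/16\), as follows.
\begin{itemize}[itemsep=0.1em]
  \item If \(\ell\le1\), the first term is at least \(1/12\).
  \item If \(\ell=2\), some uncapped entry is below \(1/4\), so \(S\ge1/16\).
  \item If \(\ell\ge3\), the entry \(a\) contributes either at least
  \((5/12)^2\) to \(S\) or at least \(1/4\) to the last term.
\end{itemize}
Since \(1/16>2(0.0093)\), the claim follows from \eqref{eq:var}.

In the two remaining cases \(\alpha=\alpha_0\), and we must prove
\(\Psi\ge2+c\). We use
\begin{equation}\label{eq:mid}
  x+\frac{\alpha_0}x=1+\frac{(x-\frac12)^2}{x}+\frac c{4x}.
\end{equation}
Together with \(x+1/x\ge2\), this shows that \(\omega\ge2\) everywhere.

\emph{Case 3: \(a>3/4\), \(b>5/8\), and \(\alpha=\alpha_0\).}
The event \((\X,\Y)=(a,b)\) has probability \(ab\). Keeping only its contribution
to \(\Ex\,\omega-2\), we find
\[
  \Ex\,\omega-2
  \ge\min\Big\{ab^2,\ b(a-\tfrac12)^2+a(b-\tfrac12)^2+\frac{c(a+b)}4\Big\}
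  \ge\frac{13}{256}+\frac{11c}{32}.
\]
By \eqref{eq:var},
\(\Psi-(2+c)\ge\frac{13}{256}-\frac{21}{32\cdot24}-0.0186>0\).

\emph{Case 4: \(a>3/4\), \(b\le5/8\), and \(\alpha=\alpha_0\).}
Every value \(x\) of \(\X\) either equals \(a\) or is less than \(1/4\). We claim
that for such \(x\) and all \(0<y\le5/8\),
\begin{equation}\label{eq:point}
  \omega(x,y)-\nu(a-x)^2-\nu(y-c)^2\ge2+2c-\frac{c^2}y .
\end{equation}
This suffices. Indeed, \(\Var\X\le\Ex(a-\X)^2\) and \(\Var\Y\le\Ex(\Y-c)^2\).
Also, \(\Ex[1/\Y]\) is the length of \(q\), which is at most \(m-1=1/c\). Taking
expectations in \eqref{eq:point} therefore gives \(\Psi\ge2+c\).

We verify \eqref{eq:point} on each branch of the minimum in \(\omega\). On the
branch \(1/x\), add the inequalities
\[
  x+\frac1x-2=\frac{(1-x)^2}x\ge\nu(a-x)^2,\qquad
  y-2c+\frac{c^2}y=\frac{(y-c)^2}y\ge\nu(y-c)^2 .
\]
On the branch \(1/y\), we have \(y+1/y\ge89/40\). The left side of
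\eqref{eq:point} is then at least
\[
  \frac{89}{40}-\nu\Big(1+\frac{25}{64}\Big)>2.1>2+2c .
\]
On the remaining branch we bound the two variables separately. First,
\[
  x+\frac{\alpha_0}x-\nu(a-x)^2\ge\frac{13}{12}+\frac c3 .
\]
For \(x=a\) this holds because \(x+\alpha_0/x\) increases on \([3/4,1]\). For
\(x<1/4\) the left side is at least \(\frac54+c-\nu\), which is larger. Next,
\[
  (y-c)^2\le\max\{y^2,c^2\}\le\frac13+4\Big(y-\frac12\Big)^2,
\]
since \(\frac13+4(y-\frac12)^2-y^2=3(y-\frac23)^2\). By \eqref{eq:mid}, together
with \(4\nu\le1/y\) and \(y\le5/8\), this gives
\[
  y+\frac{\alpha_0}y-\nu(y-c)^2\ge1+\frac{2c}5-\frac\nu3 .
\]
The sum of the two bounds is at least \(2+2c\), because
\[
  \frac{19c}{15}+\frac\nu3\le\frac{19}{360}+\frac2{69}<0.082<\frac1{12}.
\]
This proves \eqref{eq:point} and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take positive integers \(r,s\) with \(r+s\le m\), and put
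\[
  u=\frac1{\sqrt r}\sum_{i=1}^re_i\otimes e_i,\qquad
  v=\frac1{\sqrt s}\sum_{i=r+1}^{r+s}e_i\otimes e_i .
\]
Each of the lists \(x\) and \(y\) consists of \(r\) entries \(1/r\), \(s\) entries
\(-1/s\), and zeros. Thus \(\varepsilon=0\), and \eqref{eq:trZ} and
\eqref{eq:minsum} give
\[
  \tr Z_-=2-\theta\min\{\alpha(r+s),\,r,\,s\}.
\]
For \(r=s=1\) this shows that \(\beta_{(m,n)}=\frac12\norm Z_1=2-2/n\). Hence
\(C_{m,n}\le3-2/n\) by Theorem~\ref{thm:many}.

Split each factor space into its first \(r\) coordinates, its next \(s\)
coordinates, and the rest. The matrix \(Z\) is scalar on each of the resulting
nine tensor blocks. In particular, \(Zu=(\theta/r)u\) and \(Zv=-(\theta/s)v\). Let
\(N\) be the orthogonal projector onto the negative spectral subspace of \(Z\).
Then
\[
  E=uu^\top+N-vv^\top
\]
is an orthogonal projector with \(Eu=u\) and \(Ev=0\). It satisfies
\[
  \osc(\Pn E)\ge\ip{\Delta}{\Pn E}=\ip{\Delta-Z}{E}
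  =3-\theta\Big(\frac1r+\frac1s+\min\{\alpha(r+s),\,r,\,s\}\Big).
\]
Bounding the minimum by \(\alpha(r+s)\) produces the second option in
\eqref{eq:delta}. Taking \((r,s)=(1,m-1)\) and bounding the minimum by \(1\)
produces the first. So some choice of \((r,s)\) has
\(\osc(\Pn E)\ge3-\delta_{m,n}\), which proves the lower bound.

Now let \(m\ge25\). Then \(\theta/(1-\theta)\le2/23\), and
\(\delta_{m,n}\le\frac2{25}\cdot\frac{49}{24}<\frac12\).
Lemmas~\ref{lem:reduce} and~\ref{lem:flat} give
\[
  3-C_{m,n}\ge\min\{\tfrac12,\ \theta\psi_m(\alpha)\}=\delta_{m,n}.
\]
Hence \(C_{m,n}=3-\delta_{m,n}\), and the projector \(E\) just chosen maximizes
\eqref{eq:CL}.

This \(E\) preserves each of the nine blocks, and its partial traces are scalar on
each of the three coordinate groups. So \(\Pi E\) is scalar on each block and
commutes with \(E\). By Theorem~\ref{thm:linear}(iii), the matrix
\(H=K^E=I+(K-1)E\) attains the stated maximum.

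Finally, \(n\le3m-4\) is equivalent to \(\alpha\ge m/(4(m-1))=\alpha_0\). The
formulas for that range and for \(m=n\) therefore follow from \eqref{eq:psi}.
\end{proof}

\end{document}
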